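# Estimating the Cut-off Scale: a Short Proof, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Echelard and Lévy Véhel locate the scale at which exponentially decaying wavelet coefficients sink into Gaussian noise by minimising a normed tail energy. Their main theorem bounds the error at resolution $n$ by $a\log n$ on one side. If the signal has enough energy on blocks of length at least $\theta_n$, it also bounds the error by $\max(a\log n,\theta_n)$ on the other side. We give a proof of about one page, under the same assumptions, with one application of Markov's inequality for each side. It yields exponential tails. Hence the bounds hold with probability tending to one for every $a>0$, and almost surely for large $n$ once $a$ exceeds explicit thresholds. The original statement claims the almost sure bounds for every $a>1$. This is false, whether the noise is redrawn or merely rescaled as $n$ grows: we show that, under the original assumptions, neither of our thresholds can be lowered.

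## 1 Notations and recalls on Gaussian squares

We write $\log$ for the logarithm in base 2 and $\ln$ for the natural one. Intervals of indices contain integers only. The letters $C,c$ denote positive constants that may depend on the given sequences and parameters, and may change from line to line.

Let $Q$ be the sum of the squares of $\ell$ independent variables with laws $\mathcal N(\mu_i,1)$, and put $\nu=\ell^{-1}\sum\mu_i^2$. Completing the square in the Gaussian integral gives

$$
\ln \mathbb E e^{sQ}=\ell\Lambda_\nu(s),\qquad \Lambda_\nu(s)=-\frac12\ln(1-2s)+\frac{\nu s}{1-2s}\qquad (s<1/2). \tag{1}
$$

Since $-\ln(1-x)\le x+x^2$ for $|x|\le 1/2$, it follows that

$$
\ln \mathbb E e^{sQ}\le \ell(s+2s^2)+\sum\mu_i^2\qquad (|s|\le 1/4). \tag{2}
$$

Our constants are expressed through

$$
I(\nu)=\max_{s<1/2}\big(2s-\Lambda_\nu(s)\big),\qquad A(\nu)=\frac{\ln 2}{I(\nu)}\quad(\nu\ne1). \tag{3}
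$$

With $R=\sqrt{1+8\nu}$, the maximum is reached at $s=(3-R)/8$, which is negative when $\nu>1$. Its value is $I(\nu)=\frac12\big(2+\nu-R+\ln\frac{1+R}{4}\big)$. In particular,

$$
I(0)=\frac{1-\ln 2}{2},\qquad A(0)=4.517\ldots,
$$

and $A$ decreases continuously from $+\infty$ to $0$ on $(1,\infty)$.

## 2 Statement of the problem

At resolution $n$, the data are $y_i=x_i+\sigma_n z_i$, $1\le i\le n$, where the $z_i$ are independent standard Gaussian variables. If the $x_i$ decay like $2^{-\beta i}$, the noise takes over near the cut-off scale

$$
q=q(n)=\frac{-\log\sigma_n}{\beta-1/n}.
$$

The denoising method of Echelard and Lévy Véhel [1] rests on estimating $q$ by an integer $p^*=p^*(n)$ that minimises

$$
\mathcal L_n(p)=\frac1{(n-p+1)^2}\sum_{i=p}^n y_i^2\qquad\text{over } 1\le p\le n-b\log n, \tag{4}
$$

where $b>1$ is fixed. Their main result [1, Theorem 6], whose assumptions are recalled in Section 3, concerns the two inequalities

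$$
p^*\le q+a\log n, \tag{5}
$$

$$
p^*\ge q-\max(a\log n,\theta_n). \tag{6}
$$

It asserts that, for every $a>1$, they hold almost surely for all large $n$.

The proof in [1] takes about ten pages. It centres $\mathcal L_n(p)-\mathcal L_n(q)$ and applies a deviation inequality with two regimes. Much of the work goes into deciding, case by case, which regime applies. The resulting bounds have the form $e^{-c|p-q|}$ near $q$, with $c$ unspecified. At distance $a\log n$, they are summable only if $a$ is large enough, so they do not give the range $a>1$.

This gap cannot be filled. An almost sure statement involves the joint law of the data at different resolutions, which the theorem leaves unspecified. There are two natural choices:

- *fresh noise*, where the $z_i$ are drawn independently for each $n$;
- *common noise*, where one sequence $(z_i)$ serves for all $n$.

We shall see that both assertions can fail in both models. We therefore keep all the assumptions of [1] as they are, and prove the theorem with the correct range of $a$.

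The starting point is an identity. Put $w_i=y_i/\sigma_n$ and $\mu_i=x_i/\sigma_n$. For $p<p'\le n$, let

$$
d=p'-p,\qquad m=n-p'+1,\qquad U=\sum_{i=p}^{p'-1}w_i^2,\qquad V=\sum_{i=p'}^{n}w_i^2 .
$$

Then $U$ and $V$ are independent, and

$$
\frac{(m+d)^2}{\sigma_n^2}\big(\mathcal L_n(p)-\mathcal L_n(p')\big)
=U-\Big(\frac{(m+d)^2}{m^2}-1\Big)V
=U-d\Big(2+\frac dm\Big)\frac Vm. \tag{7}
$$

We apply Markov's inequality directly to the exponential of a multiple of (7). As (1) is exact, there is nothing to centre, no variance parameter to estimate and no deviation theorem to invoke.

Several ingredients come from earlier work. The comparison of each $p$ with $q$, the geometric bound on the tail of the signal and the use of exponential moments are already in [1]. For centred variables, our bound (11) is a case of the inequality of Dasgupta and Gupta [2, Lemma 2.2], and we use their multiplier. Up to normalisation, $\mathcal L_n$ is the generalised cross-validation criterion [3] for spectral truncation [4]. Jahn and Kirilin [5] bound its minimiser, with high probability, by a constant multiple of an oracle index. Their setting is more general, but such a bound does not give (5) or (6). For small $d/m$, (7) resembles a random walk with steps $w_i^2-2$. This picture of order selection goes back to Shibata [6] and Woodroofe [7]. Our counterexample uses the long atypical runs of Erdős and Rényi [8] and the classical cyclic shift argument (see [9]).

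Section 3 states the theorem and its consequence for the estimation of $\beta$. Section 4 shows that the thresholds are sharp. The complete proof of the theorem is in the appendix, and uses nothing from Section 4.

## 3 Locating the cut-off scale

In [1], $q$ is treated as an integer when it serves as an index. We use $r=r(n)=\lfloor q(n)\rfloor$ for this purpose.

**Theorem 1.** *Let $(x_i)_{i\ge1}$ be real numbers, let $(\sigma_i)_{i\ge 1}$ be positive numbers, and let $b>1$. Suppose that:*

1. *$\beta=\liminf_{i\to\infty}\frac{-\log|x_i|}{i}$ is a positive real number;*
2. *$\frac{-\log|x_i|}{i}\ge\beta-\varepsilon_i$ for all $i$, where $(\varepsilon_i)$ decreases and $\varepsilon_i=o(1/i)$;*
3. *$0<\delta':=\liminf\frac{-\log\sigma_i}{i}\le\delta:=\limsup\frac{-\log\sigma_i}{i}<\beta$.*

*For each $n$, let $y_1,\dots,y_n$ be independent with laws $\mathcal N(x_i,\sigma_n^2)$, and let $p^*$ minimise (4). Then, for all large $n$ and all $k\ge0$,*

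$$
\mathbb P(p^*>q+k)\le C\big(e^{-I(0)k}+n^{-2}\big). \tag{8}
$$

*Suppose in addition that, for some $\delta_*\in(0,\delta')$, some $\delta^*\in(\delta,\beta)$ and some positive integers $\theta_n$:*

4. *for all large $n$ and all $\theta$ with $\theta_n\le\theta<r$,*

$$
\frac1\theta\sum_{i=r-\theta}^{r-1}x_i^2>\lambda\sigma_n^2,\qquad\text{where }\ \lambda=b\kappa,\quad \kappa=\frac{1-\delta_*/\beta}{(1-\delta^*/\beta)^2}.
$$

*Then, for all large $n$ and all $k\ge 0$,*

$$
\mathbb P\big(p^*<q-\max(k,\theta_n)\big)\le C\big(e^{-I(\lambda)k}+n^{-2}\big). \tag{9}
$$

*Consequently, under Assumptions 1–3 for (5) and Assumptions 1–4 for (6):*

- *for every $a>0$, (5) and (6) hold with probability tending to one;*
- *for any joint law of the data at different resolutions, almost surely for all large $n$, (5) holds if $a>A(0)$, and (6) holds if $a>A(\lambda)$.*

**Remark 1.** The proof of (9) works for any $\lambda>\kappa$ for which the inequality in Assumption 4 holds. Since $I(6)=(1+\ln2)/2>\ln 2$, the almost sure form of (6) is valid for all $a>1$ whenever one may take $\lambda\ge6$.

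**Remark 2.** If the statement of [1] is read as holding for *some* joint law, it also follows from Theorem 1, even for all $a>0$. Let $\Omega_n$ be the event that (5) holds, together with (6) if Assumption 4 is made, with $\sqrt{\log n}$ in place of $a\log n$. Then $\pi_n=\mathbb P(\Omega_n)\to1$. Take a single uniform variable $\xi$ on $(0,1)$. Draw the $n$-th data vector conditionally on $\Omega_n$ if $\xi\le\pi_n$, and conditionally on its complement otherwise. Each vector has the required law, and almost surely $\Omega_n$ occurs for all large $n$.

The estimator of $\beta$ used in [1] keeps its rate of convergence, with a modified constant.

**Corollary 2.** *Let Assumptions 1–4 hold with $\sigma_n=2^{-n/2}$ and $\theta_n\le b\log n$ for large $n$. Put $\hat\beta=\frac n{2p^*}+\frac1n$, and let $a>\max(b,A(0),A(\lambda))$. Then, almost surely for all large $n$,*

$$
|\hat\beta-\beta|\le 2a\beta^2\,\frac{\log n}{n}.
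$$

*Proof.* Choose $a'<a$ that still exceeds the maximum. By Theorem 1, almost surely $|p^*-q|\le a'\log n$ for large $n$, so that $p^*\sim q\sim n/(2\beta)$. Since $\beta=\frac n{2q}+\frac1n$,

$$
|\hat\beta-\beta|=\frac{n|p^*-q|}{2p^*q}\le\big(2a'\beta^2+o(1)\big)\frac{\log n}{n}.\qquad\square
$$

## 4 Sharpness of the thresholds

**Proposition 3.** *Let $\lambda>1$, $0<a_+<A(0)$ and $0<a_-<A(\lambda)$. There are sequences and parameters satisfying Assumptions 1–4, with $\sigma_n=2^{-n/2}$ and $b\kappa=\lambda$, that have the following property under both fresh and common noise. Almost surely, (5) with $a=a_+$ fails for infinitely many $n$, and so does (6) with $a=a_-$.*

Thus (5) can fail with $a=4$. Since $A(\lambda)\to\infty$ as $\lambda\downarrow1$, no absolute constant $a$ works in (6). We make no claim when $a$ equals a threshold.

We use the lower bound in Cramér's theorem [10, Theorem 2.2.3]. If $\bar\xi_k$ is the average of $k$ i.i.d. real variables with log-Laplace transform $\Lambda$, and $G$ is open, then

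$$
\liminf_{k\to\infty}\frac1k\ln\mathbb P(\bar\xi_k\in G)\ge-\inf_{x\in G}\Lambda^*(x),\qquad \Lambda^*(x)=\sup_s\big(sx-\Lambda(s)\big).
$$

The function $\Lambda_\nu^*$ is finite and convex on $(0,\infty)$, hence continuous there, and $\Lambda_\nu^*(2)=I(\nu)$.

*Proof of Proposition 3.*

*The signal.* Choose $\nu>\lambda$ with $a_-<A(\nu)$. Take $\delta_*=1/4$, $\delta^*=1$, and an integer $\beta\ge2$ so large that $\kappa<\lambda$ and $4^\beta\ge\nu$. Set $b=\lambda/\kappa$ and

$$
r_j=\lfloor j\log^3j\rfloor,\qquad n_j=2\beta r_j,\qquad M_j=\lfloor\log^2j\rfloor,\qquad W_j=[r_j-M_j,\,r_j+M_j].
$$

Then $r(n_j)=r_j$ and $\sigma_{n_j}=2^{-\beta r_j}$. After discarding finitely many $j$, the windows $W_j$ are disjoint, and $W_j\subset[2,n_j-b\log n_j]$. Define

$$
x_i=\begin{cases}\sqrt\nu\,2^{-\beta r_j}& \text{if } i\in W_j,\ i<r_j,\\ 0&\text{if } i\in W_j,\ i\ge r_j,\\ 2^{-\beta i}&\text{if $i$ lies in no window.}\end{cases}
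$$

We have $|x_i|\le2^{-\beta i}$, with equality infinitely often, so Assumptions 1–3 hold.

For large $n=n_j$, Assumption 4 holds with $\theta_n=1$. Indeed, the average equals $\nu\sigma_n^2$ if $\theta\le M_j$, and for larger $\theta$ the sum contains the term $4^{\beta(M_j+1)}\sigma_n^2>\lambda n\sigma_n^2$. For the other large $n$, it holds with $\theta_n=r-1$, since $x_1^2>\lambda n\sigma_n^2$.

*Reduction to a window.* From now on $n=n_j$. By (8), (9) and the Borel–Cantelli lemma, almost surely $p^*\in W_j$ for large $j$. For $p'\in W_j$, we have $m\ge cn_j$ and $\sum_{i\ge p'}\mu_i^2\le\nu M_j+1$. So (2) with $s=\pm\epsilon/4$, $0<\epsilon\le1$, gives

$$
\mathbb P(|V/m-1|>\epsilon)\le2\exp\big(\nu M_j+1-m\epsilon^2/8\big).
$$

This is summable over $j$ and $p'\in W_j$. Hence, almost surely, the factor $(2+d/m)V/m$ in (7) tends to 2, uniformly over $p<p'$ in $W_j$.

Fix a sign, and put $k_j=\lceil a_\pm\log n_j\rceil+1$ and $p_j=r_j\pm k_j$. Note that $k_j=o(M_j)$. It suffices to show that $p^*=p_j$ infinitely often. For $0<\eta<\min(1,\nu-1)$, let $E_j$ be the event that, for all $p\in W_j$:

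- the average of the $w_i^2$ over $[p,p_j)$ is above $2+\eta$ if $p<p_j$;
- their average over $[p_j,p)$ is below $2-\eta$ if $p>p_j$.

By (7), almost surely for large $j$, the event $E_j$ implies $p^*=p_j$. As the windows are disjoint, the $E_j$ are independent in both noise models. By the second Borel–Cantelli lemma, it remains to prove that $\sum\mathbb P(E_j)=\infty$.

*The probability of $E_j$.* The points $r_j$ and $p_j$ cut $[r_j-M_j,r_j+M_j)$ into three half-open blocks of length at most $M_j$. On each block the $w_i^2$ are i.i.d. Call a block to the left of $p_j$ *good* if all its final segments have average above $2+\eta$. Call a block to the right *good* if all its initial segments have average below $2-\eta$. If the three blocks are good, $E_j$ occurs.

A finite sequence with positive sum has a cyclic shift whose partial sums are all positive: start just after the last minimum of the partial sums, the empty sum included. Therefore a block is good with probability at least $1/M_j$ times the probability that its overall average satisfies the required inequality.

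For the two outer blocks, the latter probability tends to 1, because the means are $1+\nu>2+\eta$ and $1<2-\eta$. The middle block has length $k_j$, and its variables have log-Laplace transform $\Lambda_0$ or $\Lambda_\nu$ according to the sign. Now $a_+I(0)<\ln2$ and $a_-I(\nu)<\ln2$. So, if $\eta$ is small enough, Cramér's theorem bounds the corresponding probability below by $n_j^{-\gamma}$, for some $\gamma<1$ and all large $j$. The blocks being independent,

$$
\mathbb P(E_j)\ge \frac{n_j^{-\gamma}}{2M_j^{3}}=j^{-\gamma+o(1)},
$$

and the series diverges. $\square$

## Appendix: proof of Theorem 1

Let $n$ be large and put $N=n-r+1$. By Assumption 3, the limit points of $r/n$ lie in $[\delta'/\beta,\delta/\beta]\subset(0,1)$. Thus $N\ge cn$, and $r$ is admissible in (4), so that $\mathcal L_n(p^*)\le\mathcal L_n(r)$. Assumption 2 gives $|x_i|\le C2^{-\beta i}$, and the definition of $q$ gives $\sigma_n\ge2^{-\beta q}$. Hence, for a constant $K$,

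$$
\sum_{i\ge r}\mu_i^2\le C\sum_{i\ge r}4^{-\beta(i-q)}\le K. \tag{10}
$$

**Proof of (8).** Let $r+d$ be admissible, with $d\ge1$. Use (7) for the pair $(r,r+d)$. Here $m=N-d>b\log n\ge6$. Put $t=m/N$. If $p^*=r+d$, then $U-(t^{-2}-1)V\ge0$. Multiply this by $t/(2+2t)$, and apply Markov's inequality with (1) and (10):

$$
\mathbb P(p^*=r+d)\le\mathbb E\,e^{\frac{t}{2(1+t)}U}\;\mathbb E\,e^{-\frac{1-t}{2t}V}\le e^{K}B(d),\qquad B(d):=(1+t)^{d/2}\,t^{m/2}. \tag{11}
$$

Regard $B$ as a function of a real variable $d$. If $d\le\sqrt N$, then $t^m\le e^{-dm/N}\le e^{1-d}$, and so

$$
B(d)\le\sqrt e\,(2/e)^{d/2}=\sqrt e\;e^{-I(0)d}.
$$

On $[\sqrt N,N-6]$, the function $B$ is largest at an endpoint. Indeed, $t$ is affine in $d$, and $\frac2N\ln B=(1-t)\ln(1+t)+t\ln t$ has second derivative $\frac{1-t}{t(1+t)^2}\ge0$. Both endpoint values are at most $Cn^{-3}$: the first by the last display, the second because $B(N-6)\le(6e/N)^3$. In all cases,

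$$
\mathbb P(p^*=r+d)\le C\big(e^{-I(0)d}+n^{-3}\big).
$$

Summing over the at most $n$ admissible values $d>k$ gives (8).

**Proof of (9).** Let $\theta_n\le d<r$. Use (7) for the pair $(r-d,r)$, so that $m=N$. Put $\tau=2+d/N$. We have $\tau\le1+\kappa$, because

$$
1+\frac dN\le\frac nN\le\frac1{1-\delta^*/\beta}\le\kappa.
$$

If $p^*=r-d$, then $\tau dV/N-U\ge0$. Let $s>0$ satisfy $s\tau d/N\le1/4$. By (1) and Assumption 4, $\ln\mathbb Ee^{-sU}\le d\Lambda_\lambda(-s)$. Markov's inequality, with (2) and (10) for $V$, gives

$$
\mathbb P(p^*=r-d)\le \mathbb E\,e^{-sU}\;\mathbb E\,e^{s\tau dV/N}\le\exp\Big(K+d\Big[\Lambda_\lambda(-s)+\tau s+2\tau^2s^2\frac dN\Big]\Big).
$$

If $d\le\sqrt N$, let $-s$ be the maximiser in (3) for $\nu=\lambda>1$. This choice is allowed for large $n$. The bracket equals $-I(\lambda)+O(d/N)$, so the probability is at most $Ce^{-I(\lambda)d}$.

If $d>\sqrt N$, use $\Lambda_\lambda(-s)=-(1+\lambda)s+O(s^2)$. The bracket is at most $(\kappa-\lambda)s+O(s^2)$, uniformly in $d$ and $n$. Since $\lambda>\kappa$, a small fixed $s$ bounds the probability by $e^{K-c\sqrt N}\le Cn^{-3}$.

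On the event in (9), the integer $d=r-p^*$ satisfies $d\ge\theta_n$ and $d>k-1$. Summing over these $d$ gives (9).

**Proof of (5) and (6).** Take $k=a\log n$ in (8) and (9). Since $e^{-I(\nu)a\log n}=n^{-a/A(\nu)}$, both probabilities tend to 0 for every $a>0$. They are summable when $a>A(0)$ and $a>A(\lambda)$ respectively. The first Borel–Cantelli lemma, which needs no assumption on the joint law, completes the proof. $\square$
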